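# Posterior Sampling with Cauchy and Student-t Priors (ν ≤ 2) Is Lattice-Hard on Data Drawn from the Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse signals are often modeled by independent heavy-tailed coefficients and restored by Markov chain Monte Carlo. We ask whether this can be done efficiently for every observation matrix when the signal follows the prior and the noise is Gaussian. We prove that it cannot, unless worst-case lattice problems with polynomial approximation factors have randomized quasi-polynomial algorithms. The result holds for every fixed, even, efficiently computable prior with a smooth power-law tail of index ν ∈ (0,2]. This includes the Cauchy and horseshoe priors. Under the same assumptions, the posterior mean cannot be approximated in quasi-polynomial time to a mean square error $Q^{-c}$ per coordinate, where $Q$ is the dimension and $c>0$ is fixed. The hard matrices are specially constructed and can be taken injective. The proof uses rare fluctuations of a nearly critical random linear system to make independent coefficients act as one cryptographic input.**

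***Index Terms*—MCMC methods, Student-t prior, horseshoe prior, MMSE estimation, average-case complexity**

## I. Introduction

Consider the recovery of a signal $\bar{\mathbf x}\in\mathbb R^Q$ from
$$\mathbf z=\mathbf H\bar{\mathbf x}+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_N),\tag{1}$$
where $\mathbf H\in\mathbb R^{N\times Q}$ is known and absorbs the noise level. If the coefficients are independent with density $\rho$, the posterior is
$$\mathsf p(\mathbf x|\mathbf z)\propto e^{-\|\mathbf H\mathbf x-\mathbf z\|^2/2}\prod_{j=1}^Q\rho(x_j).\tag{2}$$

Marnissi, Chouzenoux, Benazza-Benyahia and Pesquet [1] introduced the 3MH sampler for such targets. They applied it to compute the minimum mean square error (MMSE) estimate of a seismic signal under a Cauchy prior. They proved geometric ergodicity, with a truncated drift, when $\mathbf H$ is injective, and they left explicit convergence rates open.

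The rate that matters in practice is the rate on typical data. Adversarial data can make a nonconvex problem hard, but such data may be extremely unlikely under the model. One could thus hope that a good preconditioner or annealing schedule always succeeds when $\mathbf z$ is generated by (1).

We show that, for tails of index $\nu\le2$, this would break lattice cryptography. From an instance of the short integer solution problem with $n$ equations, we build a matrix $\mathbf H$ of size $\exp(O(\log^3n))$. We then draw $\bar{\mathbf x}$ and $\mathbf z$ exactly from the model. Comparing $\bar{\mathbf x}$ with one posterior sample solves the instance. The resulting lower bound applies to all algorithms that accept arbitrary matrices, and it extends to MMSE estimation.

Section II states the problem and reviews earlier results. Section III describes the construction, and Section IV proves its hardness. Section V gives examples and Section VI concludes.

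## II. Problem statement and related work

### A. Priors and tasks

**Assumption II.1.** The density $\rho$ is fixed, even, and continuously differentiable on $[1,\infty)$. There are $\nu\in(0,2]$ and $c_1,c_2>0$ such that, for $x\ge1$,
$$c_1x^{-\nu-1}\le\rho(x)\le c_2x^{-\nu-1},\qquad|\rho'(x)|\le c_2x^{-\nu-2}.$$
Moreover, $\rho$ can be evaluated on $[1,\infty)$, and simulated, in time polynomial in the precision.

Implicit constants may depend on $\rho$. Algorithms may be randomized. They receive a rational matrix $\mathbf H$ and can read the binary digits of $\mathbf z$. We consider two tasks, with $(\bar{\mathbf x},\mathbf z)$ drawn from the model in both.

*Sampling with error $\alpha$.* Given rational intervals $I_1,\dots,I_Q$, put $\chi(\mathbf x)=(1_{I_j}(x_j))_{j\le Q}$. The task is to output a binary vector $\hat\chi$ such that the law of $(\mathbf z,\hat\chi)$ is within $\alpha$ of that of $(\mathbf z,\chi(\bar{\mathbf x}))$ in total variation. Any sampler for (2) with expected total variation error $\alpha$ solves this weaker task.

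*Estimation with exponent $c>0$.* For injective $\mathbf H$, the task is to output $\hat{\mathbf x}$ with
$$\mathbb E\,\big\|\hat{\mathbf x}-\mathbb E[\bar{\mathbf x}|\mathbf z]\big\|^2\le Q^{1-c}.$$
Injectivity ensures that the posterior mean exists.

The size of an instance is the bit length of $\mathbf H$ and of the intervals. Quasi-polynomial time at size $S$ means $\exp((\log S)^{O(1)})$.

### B. Lattice problems

Ajtai's short integer solution problem (SIS) [2] takes $\mathbf A\in\mathbb F_q^{n\times m}$. It asks for a nonzero $\mathbf d\in\mathbb Z^m$ with $\mathbf A\mathbf d=0 \bmod q$ and $\|\mathbf d\|\le\beta$. The problem $\mathrm{SIVP}_\gamma$ asks for $n$ independent vectors of a given $n$-dimensional lattice, with maximal length within a factor $\gamma$ of the optimum.

We use the following result [3]. If $m,\beta,q$ are polynomial in $n$ and $q\ge\beta\,\omega(\sqrt{n\log n})$ is prime, then worst-case $\mathrm{SIVP}_\gamma$ with $\gamma=\beta\,\tilde O(\sqrt n)$ reduces in randomized polynomial time to solving SIS for uniform $\mathbf A$ with constant probability.

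### C. Earlier work

Sparse approximation is NP-hard for worst-case data [4]. Bruna and Han [5] obtain hard posterior sampling problems by encoding Ising models.

The closest results to ours are cryptographic. Gupta et al. [6] prove that posterior sampling is hard for a prior built from a one-way function. Gupte, Vafa and Vaikuntanathan [7] reduce lattice problems to regression with exactly sparse signals. Here the prior is a standard product density and cannot be designed.

On the positive side, efficient samplers are known for spike-and-slab priors under conditions on the matrix [8]–[10]. To our knowledge, no earlier hardness result covers Student-t or horseshoe posteriors on data generated by the same model.

## III. Proposed construction

The coefficients are independent, and their tail has no preferred amplitude. The columns encoding an SIS instance therefore cannot simply be switched on together. We read the amplitude of a large coefficient as a *time*, so that these coefficients form an approximately Poisson process. We then arrange that the data reveal the values carried by the points of this process, except during rare bursts.

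### A. Track systems

A *track system* has a prime $q$, an integer horizon $L$, and finite sets of tracks and kinds. Track $i$ has a width $\delta_i$, the reciprocal of a positive integer. Each kind has:

- a positive rational rate;
- a value set, equal to $\{0\}$, $\{0,1\}$ or $\mathbb F_q$;
- at most 23 distinct tracks, each with a coefficient in $\mathbb F_q$.

Particles of each kind arrive in $[0,L]$ as independent Poisson processes with the given rates. They carry independent uniform values from their value sets. On a track $i$ where its coefficient is $c$, a particle with time $t$ and value $v$ occupies $[t,t+\delta_i]$ and deposits the *charge* $cv$.

The *layout* of a configuration $\omega$ consists of its times and kinds. A *run* is a connected component of the occupied part of a track. Its *checksum* is the sum of its charges. A run is *inner* if all its particles have times in $[2,L-2)$.

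The *summary* of $\omega$ lists the particles in time order, with their kinds and the integer parts of their times. It also gives the partition of their intervals into runs, and the checksums of the inner runs.

The system has *size at most $B$* if $B$ bounds the numbers of tracks and kinds, $q$, $L$, all $1/\delta_i$, all rates, and a common denominator of the rates.

### B. Realization by an observation matrix

**Proposition III.1.** *Under Assumption II.1, take a track system of size at most $B$, with $B$ large. In time $\exp(O(\log^3B))$ one can compute a rational matrix $\mathbf H$ with $B^{O(1)}$ rows, a kind and a value for each column, and an increasing rational affine map $t(\cdot)$ with $t^{-1}([0,L])\subset[2,\infty)$, with the following properties.*

*Let $\omega(\mathbf x)$ contain, for each $j$ with $t(x_j)\in[0,L]$, a particle with that time and with the kind and value of column $j$. Under model (1):*

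*(i) Some function of $\mathbf z$ equals the summary of $\omega(\bar{\mathbf x})$ with probability at least $1-1/B$.*

*(ii) The law of $(\omega(\bar{\mathbf x}),\mathbf z)$ is within $1/B$ in total variation of that of a pair $(\omega,\tilde{\mathbf z})$. Here $\omega$ follows the track system, and $\tilde{\mathbf z}$ is conditionally independent of $\omega$ given its layout and all its checksums.*

*Proof.* See Appendix A. □

### C. Encoding of the lattice instance

Let $n$ be large and let $D$ be the least power of $256$ with $D\ge n^{16}$. Take a prime $q\in[D^5,2D^5]$, and set
$$m=n^2,\quad\beta=D^3,\quad\ell=D^2,\quad F=D^{1/2},\quad L=(2F+8)\ell .$$
Fix $\mathbf A\in\mathbb F_q^{n\times m}$. The system has two parameters: a multiple $a\in(0,5]$ of $D^{-2}$, and a power of four $s\in[1,4\ell]$. Put $b_s=D^{-5/8}s^{-1/2}$, which is a multiple of $D^{-2}$.

There are 20 groups of $D$ *control tracks*, of width 1. A *control process of load $a$* has total rate $aD$. Each of its particles chooses one track in each group and a coefficient on that track, all independently and uniformly. These choices are part of its kind.

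There are also *data tracks* $(i,j)$, for $1\le i\le n$ and $0\le j\le m$, of width $1/D$.

The particles fall into three families.

1. *Pads* form a control process of load $a$. Their values lie in $\mathbb F_q$.
2. *Carriers* form a control process of load $b_s$. Each also has a uniform type $(i,j)$, with $0\le i\le n$ and $1\le j\le m$. Its value is a bit if $i=0$ and lies in $\mathbb F_q$ otherwise. If $i\ge1$, it has coefficient $1$ on data track $(i,j)$ and $A_{ij}$ on data track $(i,0)$. If $i<n$, it has coefficient $-1$ on data track $(i+1,j)$.
3. *Fillers* have value zero and occupy one data track. Their rate on each data track is $\mu D$, where $\mu=\lceil\frac{13}4\ln D\rceil$.

Suppose the values of a set of carriers sum to $y_{ij}$ within type $(i,j)$. Their total charges are then
$$y_{ij}-y_{i-1,j}\ \text{ on track }(i,j),\ j\ge1,\qquad\sum_jA_{ij}y_{ij}\ \text{ on track }(i,0).\tag{3}$$
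There are at most $2n^3\le2D^{3/16}$ types, and at most as many data tracks. The system has size at most $B=D^{130}$.

Let $Z=[(F+1)\ell,(F+7)\ell]$. Define $\mathbf u(\omega)\in\mathbb Z^m$ by letting $u_j$ count the carriers of type $(0,j)$ with value 1 and time in $Z$. For the intervals $I_j=t^{-1}(Z)$, the vector $\mathbf u(\omega(\mathbf x))$ is a function of $\chi(\mathbf x)$.

**Algorithm 1** (SIS from one posterior sample)

1. For every pair $(a,s)$, build $D^{11}$ copies of the matrix of Proposition III.1. Let $\mathbf H$ be block diagonal with all these blocks.
2. Draw $\bar{\mathbf x}$ from the prior and $\mathbf z$ from (1).
3. Run the sampler to obtain $\hat\chi$.
4. In each block, compute $\mathbf u$ from $\chi(\bar{\mathbf x})$ and $\mathbf u'$ from $\hat\chi$. Output $\mathbf u-\mathbf u'$ if it solves SIS.

## IV. Hardness analysis

We first tune the control tracks to the onset of ambiguity. They resemble a spatially coupled code [11]. The mechanism is related to the rare, costly excursions of sequential decoding near capacity [12].

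Let $W$ be a finite set of control particles. For $C\subset W$, let $\Gamma_W(C)$ be the set of control runs of $W$ containing an interval of $C$. Call $C$ *deficient* if $|\Gamma_W(C)|<|C|$.

For a window $[u,u+3\ell]$, define *inner-deficient* sets in the same way, counting only runs whose particles all have times in $[u+2,u+3\ell-2)$. The window is *rigid* if no minimal inner-deficient set contains a particle of its middle third.

A new particle *falls into* $C$ if each of its control tracks is used by a particle of $C$ whose time has the same integer part. Each of its control intervals then meets an interval of $C$. Let $n_{u,g}$ count the tracks of group $g$ used by particles of $C$ with times in $[u,u+1)$, and put
$$\phi(C)=\sum_{u\in\mathbb Z}\prod_{g=1}^{20}\frac{n_{u,g}}D .$$
In an independent control process of load $b$, the number of particles falling into $C$ is Poisson with mean $bD\phi(C)$.

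An *$s$-absorber* is a set $W'$ having a minimal deficient set $C$ with $\phi(C)\ge sD^{-1/16}$.

**Proposition IV.1.** *For large $n$, some allowed pair $(a,s)$ has both of the following properties.*

*(i) A control process of load $a+b_s$ on $[0,3\ell]$ is rigid with probability at least $1-3/D$.*

*(ii) A control process of load $a$ on $[0,s]$ contains an $s$-absorber with probability at least $D^{-9}$.*

*Proof.* See Appendix B. □

**Proposition IV.2.** *For this pair there is an event $\mathcal G$, determined by the layout and of probability at least $D^{-9}/2$, with the following properties.*

*(i) If $\omega\in\mathcal G$ and $\omega'$ has the same summary, then $\mathbf d=\mathbf u(\omega)-\mathbf u(\omega')$ satisfies $\mathbf A\mathbf d=0\bmod q$ and $\|\mathbf d\|\le D^3$.*

*(ii) On $\mathcal G$, given the layout and all checksums, no value of $\mathbf u(\omega)$ has probability above $q^n2^{-m}$.*

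*Proof.* Call $[(F+2)\ell,(F+6)\ell]$ the *center*. Call $[\ell,(F+1)\ell]$ and $[(F+7)\ell,(2F+7)\ell]$ the *flanks*. The flanks are covered by the middle thirds of $2F$ windows that do not overlap the center.

With probability at least $D^{-9}$, the pads in the center contain an $s$-absorber $(W',C)$. Condition on their times and tracks, and fix such an absorber. We show that each of the next five events has conditional probability $1-o(1)$. The event $\mathcal G$ requires the absorber and all five.

*(a) The inner control checksums determine all values in the flanks.* All $2F$ windows are rigid with probability at least $1-6F/D$. In a window, consider the matrix mapping values to inner control checksums. Its entries at the particle-run incidences are independent and uniform.

A maximum matching of the incidence graph gives a minor that is a nonzero polynomial of degree $O(D^3)$ in these entries. By the Schwartz–Zippel lemma [13], the rank equals the matching number except with probability $O(D^3/q)$. This error is $o(1/F)$.

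By Hall's theorem, the minimal inner-deficient sets are the circuits of the transversal matroid. Deleting a particle that lies in no circuit lowers the matching number, and hence the rank. Every kernel vector therefore vanishes at that particle.

*(b) Every data track has an unoccupied point in each flank, at distance at least 1 from its ends.* Points spaced $2/D$ apart are unoccupied independently, each with probability at least $e^{-\mu-1}$. The failure probability for one track and one flank is at most
$$\exp\big(-\Omega(F\ell De^{-\mu})\big)=\exp\big(-\Omega(D^{1/4})\big).$$

*(c) On every data track, the fillers cover the center.* Otherwise its left endpoint is uncovered, or some filler ending in it has no successor within $1/D$. Summed over tracks, this has probability $O(D^{3/16}\mu D\ell e^{-\mu})=O(D^{-1/16}\log D)$.

*(d) A carrier of every type falls into $C$, and $Z$ contains at most $D^3$ carriers.* For each type, the mean number falling into $C$ is at least $b_sD\phi(C)/(2D^{3/16})\ge D^{1/8}/2$. The mean number of carriers in $Z$ is $6\ell b_sD=o(D^3)$.

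*(e) Let $C^-$ be $C$ with one fixed particle removed. The map from the values of $C^-$ to their total charges in the runs of $\Gamma_{W'}(C)$ is invertible.* By minimality, $C^-$ satisfies Hall's condition, while $|\Gamma_{W'}(C)|\le|C^-|$. The matrix is therefore square, and its incidence graph has a perfect matching. It is singular with probability $O(D^3/q)$.

To prove (i), identify the particles of $\omega$ and $\omega'$ through their common summary. By (a), their values agree in the flanks. On each data track, add the checksums of the runs between the two points given by (b). These runs are inner, so the carriers in $Z$ have the same total charge in both configurations.

The differences $y_{ij}$ of their total values thus make (3) vanish. Hence $y_{ij}=y_{0j}=d_j$ in $\mathbb F_q$, and $\mathbf A\mathbf d=0$. The norm bound follows from (d).

To prove (ii), select one carrier of each type that falls into $C$, and call its value $y_{ij}$. Condition on all values except these and those of $C^-$. It is enough to bound the probabilities after this extra conditioning.

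Assign each control interval of a selected carrier to a run of $\Gamma_{W'}(C)$ that it meets. By (e), the resulting total charges are uniform and independent of $(y_{ij})$. They determine all control checksums, because each run of $W'$ lies inside a run of the full configuration.

By (c), the data checksums are functions of the quantities (3). The differences $y_{ij}-y_{i-1,j}$ are uniform and independent of the $m$ bits $y_{0j}$. Given these differences, the remaining quantities reveal only $\mathbf A(y_{0j})_j$, which has at most $q^n$ values. The best guess of the bits therefore succeeds with probability at most $q^n2^{-m}$, averaged over the checksums. Finally, $\mathbf u(\omega)$ differs from the bit vector by a known vector. □

Part (ii) is proved, and used below, only in this averaged sense. For each layout in $\mathcal G$, any guess of $\mathbf u(\omega)$ from the checksums succeeds with probability at most $q^n2^{-m}$.

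**Theorem IV.1.** *Under Assumption II.1, for large $n$ and every $\mathbf A$, Algorithm 1 builds its instance in time $\exp(O(\log^3n))$. With a sampler of error $\alpha$, it solves SIS with probability at least $1-\alpha-e^{-n}$.*

*Proof.* There are polynomially many blocks, so the time bound follows from Proposition III.1.

Suppose first that the sampler uses an exact posterior draw $\mathbf x'$. The posterior factorizes, so the blocks are independent. Consider a block with the pair $(a,s)$ of Proposition IV.1.

The pairs $(\mathbf x',\mathbf z)$ and $(\bar{\mathbf x},\mathbf z)$ have the same law. By Proposition III.1(i), their summaries agree with probability at least $1-2/B$.

The vector $\mathbf u'$ is a randomized function of $\mathbf z$. Propositions III.1(ii) and IV.2(ii) give
$$\mathbb P\big(\omega(\bar{\mathbf x})\in\mathcal G,\ \mathbf u'\ne\mathbf u\big)\ge\tfrac12D^{-9}(1-q^n2^{-m})-1/B.$$
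Since $q^n2^{-m}\to0$, Proposition IV.2(i) shows that the block yields a solution with probability at least $D^{-10}$. All $D^{11}$ copies fail with probability at most $e^{-D}$.

An approximate sampler sees $\bar{\mathbf x}$ only through $\mathbf z$. It therefore changes the law of $(\bar{\mathbf x},\mathbf z,\hat\chi)$ by at most $\alpha$. □

**Theorem IV.2.** *Under Assumption II.1, suppose that one of the following tasks can be solved for every injective $\mathbf H$ in time $T(\text{size})$, with $T$ nondecreasing:*

*(i) sampling with error $0.9$;*

*(ii) estimation with some fixed exponent $c>0$.*

*Then worst-case $\mathrm{SIVP}_{n^{49}}$ can be solved in randomized time $S\,T(S)$, where $S=\exp(O(\log^3n))$. In particular, $T$ is not quasi-polynomial unless this lattice problem has a randomized quasi-polynomial algorithm.*

*Proof.* We have $\beta=O(n^{48})$. By Theorem IV.1 and Section II-B, it suffices to build a sampler of error at most $0.91$ for the matrix $\mathbf H$ of Algorithm 1.

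Let $\mathbf y_t=t\bar{\mathbf x}+\mathbf B_t$, where $\mathbf B$ is an independent Brownian motion. The pair $(\mathbf z,\mathbf y_t/\sqrt t)$ follows model (1) with the injective matrix $\mathbf H_t$ obtained by appending $\sqrt t\,\mathbf I_Q$ below $\mathbf H$.

By the tail bound on $\rho$, some rational square $t_0=Q^{-O(1)}$ satisfies $\mathbb E\min(1,\sqrt{t_0}\|\bar{\mathbf x}\|)\le0.01$. Replacing $\mathbf y_{t_0}$ by independent $\mathcal N(\mathbf 0,t_0\mathbf I)$ noise then changes the joint law by at most $0.01$. In case (i), we run the sampler for $\mathbf H_{t_0}$ with this noise.

In case (ii), we first improve the accuracy. Place the given instance at a random position among $R$ identical diagonal blocks, and simulate the data of the others. Its expected squared error is at most $\varepsilon=Q^{1-c}R^{-c}$. Any inverse polynomial $\varepsilon$ is thus available with polynomial $R$.

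We now sample by stochastic localization, following [14]. Put $\mathbf m_t=\mathbb E[\bar{\mathbf x}|\mathbf z,\mathbf y_t]$ and $e(t)=\mathbb E\|\bar{\mathbf x}-\mathbf m_t\|^2\le Q/t$. For $t\ge t'\ge t_0$,
$$\mathbb E\|\mathbf m_t-\mathbf m_{t'}\|^2=e(t')-e(t).$$
In the filtration of the observations, $\mathbf y_t$ has drift $\mathbf m_t$ and unit diffusion coefficient.

Take a grid of rational squares from $t_0$ to $t_1$, with mesh at most $\Delta$. Simulate the process with its drift frozen on each step at the estimate of $\mathbf m_t$ from the start of that step. By Girsanov's theorem, the relative entropy of the true path with respect to the simulated one is at most $\Delta Q/t_0+t_1\varepsilon$, when both have the same initial law.

Since $\rho$ is bounded near the endpoints of the intervals, $\chi(\mathbf y_{t_1}/t_1)\ne\chi(\bar{\mathbf x})$ with probability $O(Q/\sqrt{t_1})$. Choose $t_1$, $1/\Delta$ and $1/\varepsilon$ to be large polynomials in $Q$. Pinsker's inequality then gives a sampler of error at most $0.1$, including the initialization. □

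## V. Examples

### A. Student-t and Cauchy priors

The density $\rho(x)\propto(1+x^2/\nu)^{-(\nu+1)/2}$ satisfies Assumption II.1 for rational $\nu\le2$. Known location and scale parameters can be absorbed into $\mathbf z$ and $\mathbf H$. The case $\nu=1$ is the prior used for deconvolution in [1].

For injective $\mathbf H$, these posteriors fall under the geometric ergodicity theorem of [1]. Under the lattice assumption, Theorem IV.2 shows that this cannot be strengthened to a quasi-polynomial burn-in bound for all such matrices, even on typical data. This holds for every efficiently computable preconditioner and initialization.

### B. Horseshoe prior

With unit global scale, the horseshoe density [15] is
$$\rho(x)=\frac2\pi\int_0^\infty\frac{u\,\varphi(u)}{u^2+x^2}\,du,$$
where $\varphi$ is the standard normal density. Differentiating under the integral verifies the tail bounds with $\nu=1$. Both hardness statements apply.

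## VI. Conclusion

For power-law priors of index at most two, a correctly specified linear model can hide a lattice problem in its typical posterior. Unless that problem has quasi-polynomial algorithms, general efficiency guarantees for sampling or MMSE estimation must restrict the observation matrix.

The result is asymptotic and says nothing about a particular convolution operator. The construction has quasi-polynomial size, so it needs a quasi-polynomial hardness assumption. It also uses $\nu\le2$ to control the many small coefficients. We leave open a polynomial-size construction and the case of finite variance.

## Appendix A: Proof of Proposition III.1

Let $\Lambda\in[1/B,B^2]$ be the total rate, and put $\eta=B^{-10}$. Extend the particle process independently to $[-5,L+5]$. By first-moment bounds, the following hold with probability $1-O(B^{-2})$:

- There are at most $B^5$ particles.
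- No time is within $10\eta$ of an integer.
- No difference of two times is within $10\eta$ of zero or of a track width.

Call such a layout *generic*.

*Step 1: Tokens.* A token has a label and a position. Each particle emits one token at its own time, labeled by its kind.

Put $r=\lceil30\log_2B\rceil$. Consider an interval $[t,t+\delta]$ of the particle, on track $i$, with charge $y$. For each $0\le j\le\lceil\log_2(1/\eta)\rceil$, emit $8r$ independent uniform tokens in each of
$$[t,\ t+2^{-j}\delta]\qquad\text{and}\qquad[t+\delta-2^{-j}\delta,\ t+\delta].$$
Label each by $i$ and by a *share* in $\mathbb F_q$. The shares of the interval are uniform subject to having sum $y$. A particle emits at most $K=O(\log^2B)$ tokens.

The unordered collection of tokens reveals almost nothing beyond the layout and checksums. The argument adapts the split-and-mix method of Ishai, Kushilevitz, Ostrovsky and Sahai [16].

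Fix a generic layout and two overlapping intervals of one track, with charges $y,y'$. Their overlap has length at least $\eta$. For some $j$, it therefore fills at least half of an end subinterval of each. By Hoeffding's inequality, each interval has at least $r$ tokens of that subinterval in the overlap, except with total probability $2e^{-2r}$.

Select the first $r$ such tokens of each interval, and condition on all other tokens. The other shares are independent and uniform, whatever $y$ and $y'$ are. The selected positions are independent and uniform in the overlap. The two selected groups of shares are uniform with prescribed sums $v,v'$, where $v+v'$ depends on the charges only through $y+y'$.

List these $2r$ shares in random order as $(\sigma_k)$. Relative to the uniform law on $\{\sum_k\sigma_k=v+v'\}$, their density is
$$q\binom{2r}r^{-1}\sum_{|E|=r}1\Big\{\sum_{k\in E}\sigma_k=v\Big\}.$$
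Under that uniform law, two of these indicators are independent unless their sets are equal or complementary. The density has mean one and variance at most $2q/\binom{2r}r$.

Replacing $(y,y')$ by $(0,y+y')$ thus changes the token law by $O(B^{-14})$. Move all charges in this way to the last interval of their run. This takes at most $23B^5$ moves. The token law of the particles in $[0,L]$ is therefore within $O(B^{-9})$ of one depending only on their layout and checksums.

*Step 2: The matrix.* Give each of the $O(B^2)$ labels its own $M=B^{200}$ rows. A *seed* is an element of
$$\{1,\dots,2q\}\times\mathbb F_q^K\times\{1,\dots,B^{20}\}^K\times\{1,\dots,M\}^K.$$
For a given kind, a uniform seed specifies a uniform value, the shares, the token offsets, and a uniform row for each token among those of its label. The offsets $\theta\in[0,1]$ are measured from the particle's time. They come from uniform variables rounded to precision $B^{-20}$. Unused coordinates of the seed are ignored.

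Create a column for every kind and seed, with integer multiplicity proportional to the rate of the kind. There are $Q=\exp(\Theta(\log^3B))$ columns.

Put $\epsilon=B^{-21}$. By bisection, find a rational $X\ge1$ with
$$Q\epsilon X\rho(X)=\Lambda(1+O(B^{-20})).\tag{4}$$
Then $\log X=\Theta(\log^3B)$ and $QX^{-\nu}=O(B^{23})$. Define column $j$ and the time map by
$$\mathbf h_j=\frac{B^{32}}X\sum_{\text{tokens of }j}(1+\epsilon\theta)\,\mathbf e_{\rm row},\qquad t(x)=\frac{x/X-1}\epsilon .$$

Call column $j$ *active* if $t(\bar x_j)\in[-5,L+5]$. By (4) and the bound on $\rho'$, the density of its time on this interval is $(\Lambda/Q)(1+O(B^{-20}))$. The usual Bernoulli–Poisson coupling identifies the active columns with the extended particle process, equipped with independent uniform seeds. Its error is $O(B^{-17}+B^6/Q)$.

*Step 3: Proof of (i).* Put $\zeta=B^{-33}$, and call a column *large* if $|\bar x_j|>\zeta X$. The expected number of large columns is $O(B^{23}\zeta^{-2})=O(B^{89})$. Their tokens all use distinct rows, except with probability $O(K^2B^{178}/M)$.

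In units of $B^{32}$, the other columns contribute to a given row a sum of independent symmetric terms, each bounded by $2K\zeta$. Since $\nu\le2$,
$$\mathbb E\big[(\bar x_j/X)^2;\ |\bar x_j|\le\zeta X\big]=O(X^{-\nu}\log X).$$
The variance of the sum is therefore $O(K^2B^{23}\log X/M)\le\zeta^2$. By Bernstein's inequality, these sums are at most $B\zeta$ in absolute value in all rows, except with probability $O(B^{-2})$. With the same error probability, every $|w_p|\le B/3$.

Define the reading of row $p$ as $\tau_p=(B^{-32}z_p-1)/\epsilon$. Since
$$(1+\epsilon t)(1+\epsilon\theta)=1+\epsilon(t+\theta+\epsilon t\theta),$$
a row containing a token of an active column reads that token's position $t+\theta$ to within $\eta$. Every other row reads outside $[-3,L+3]$. Indeed, it contains either one token of a large column with time outside $[-5,L+5]$, or no token of a large column.

For a generic layout, the kind tokens now determine the particles in $[0,L]$, their order, the integer parts of their times, and their overlaps. Distinct runs of a track are separated by at least $10\eta$, so the share tokens of each inner run can be identified and added. Particles outside $[0,L]$ emit no token near an inner run. This recovers the summary with error $O(B^{-2})$.

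*Step 4: Proof of (ii).* Let $\mathbf x^\circ$ have independent coordinates drawn from $\rho$ conditioned on being inactive. It can be taken independent of the active columns and their times, with $\bar x_j=x_j^\circ$ for inactive $j$.

Except with probability $O(B^{-2})$, we have $|x_j^\circ|\le\sqrt X$ for all active $j$. Using the unrounded tokens, set
$$\mathbf z^*=\mathbf H\mathbf x^\circ+B^{32}\sum_{\text{tokens}}(1+\epsilon\cdot\text{position})\,\mathbf e_{\rm row}+\mathbf w .$$
Condition on everything except $\mathbf w$. Each token contributes at most
$$B^{32}\big(\epsilon B^{-20}+\epsilon^2(L+5)+2X^{-1/2}\big)=O(B^{-9})$$
to the distance between the means of $\mathbf z$ and $\mathbf z^*$. There are at most $B^6$ tokens, so these Gaussian laws differ by $O(B^{-3})$.

The vector $\mathbf z^*$ can be generated from the unordered tokens of the particles in $[0,L]$ and independent randomness. Replace these tokens as in Step 1, and call the result $\tilde{\mathbf z}$. The total error is $O(B^{-2})\le1/B$. □

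## Appendix B: Proof of Proposition IV.1

Work on $[0,3\ell]$ with load at most 5. Put $h=\lceil\log_2^2D\rceil$ and divide time into slabs $[jh,(j+1)h)$.

*Step 1: Regularity.* With probability $1-O(D^{-4})$, the following hold:

- Every run has length at most $h$.
- No track receives more than $h$ particles in an integer unit interval.
- Any $j\le D/h$ particles in one slab use at least $5j$ tracks.

A run longer than $h$ requires arrivals in $\Omega(h)$ consecutive intervals of length 2. This proves the first assertion, and a Poisson tail bound proves the second.

For the third, the expected number of violating $j$-sets in a slab is at most
$$\frac{(5Dh)^j}{j!}\binom{20D}{5j}\Big(\frac{5j}D\Big)^{20j}\le\big[C_0(j/D)^{13}\big]^j,$$
with $C_0$ an absolute constant. Splitting the sum at $j=\sqrt D$ bounds it by $O(D^{-6})$. There are $O(D^2)$ slabs.

Call a configuration *regular* if all three assertions hold.

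*Step 2: Minimal deficient sets are thick.* Let $C$ be minimal deficient in a regular configuration. By minimality, it is connected through its runs. It therefore meets some number $p$ of consecutive slabs. Let $C_j$ be its part in slab $j$, and suppose $C_j\ne\emptyset$.

The proper subset $C'=C\setminus(C_{j-1}\cup C_j\cup C_{j+1})$ has at least $|C'|$ runs and shares none with $C_j$. Consequently
$$|\Gamma_W(C_j)|<|C_{j-1}|+|C_j|+|C_{j+1}|.\tag{5}$$
Call slab $j$ *heavy* if $|C_j|>D/h$. If it is not heavy, regularity and (5) give a neighboring slab with at least $2|C_j|$ particles of $C$.

By iteration, every slab met by $C$ lies within $h$ slabs of a heavy one. There are thus at least $p/(3h)$ heavy slabs.

A heavy slab contains a unit interval with at least $D/h^2$ particles of $C$. They use at least $D/h^3$ tracks in each group. Hence
$$\phi(C)\ge p\,h^{-61}/3.\tag{6}$$

Now let $C$ be minimal inner-deficient. Suppose that it meets the middle third and touches a run that is not inner. Connectivity shows that it meets at least $\ell/(2h)$ slabs lying more than $2h$ slabs from both ends. All runs near these slabs are inner, so the same doubling argument applies. It gives
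$$\phi(C)\ge\ell D^{-1/16}.\tag{7}$$

*Step 3: The critical load.* Let $a_*$ be the least multiple of $D^{-2}$ at which a deficient set exists with probability at least $1/D$.

At load 5, the particle count is Poisson with mean $15D\ell$. The expected number of runs is at most $20D(15\ell e^{-5}+5)\le3D\ell$. The whole set is then deficient with probability at least $1/2$, so $a_*\le5$.

At loads up to $D^{-1/9}$, heavy slabs have negligible probability. Steps 1 and 2 therefore give $a_*>D^{-1/9}$.

*Step 4: Rigidity.* Put $a_1=a_*-D^{-2}-b_{4\ell}$. Suppose a configuration of load $a_1$ is regular but not rigid. Let $C$ be a minimal inner-deficient set meeting the middle third.

If all its runs are inner, $C$ is deficient. Otherwise (7) holds. Each track has at most four runs that are not inner, so $|\Gamma_W(C)|<|C|+80D$.

Add an independent process of load $b_{4\ell}$. The mean number of new particles falling into $C$ is at least
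$$b_{4\ell}D\,\ell D^{-1/16}=D^{21/16}/2.$$
With probability at least $1/2$, there are at least $80D$ of them. Adjoining them to $C$ does not increase its number of runs, and the other new particles can only merge its runs. The enlarged set is deficient.

The combined load is $a_*-D^{-2}$, at which deficient sets have probability below $1/D$. At load $a_1$, rigidity therefore fails with probability at most $2/D+O(D^{-4})\le3/D$.

*Step 5: Absorbers.* At load $a_*$, with probability at least $1/(2D)$, the configuration is regular and has a minimal deficient set $C$. Let $W'$ consist of all particles having an interval in one of its runs. Then $C$ is minimal deficient in $W'$.

If $C$ meets $p$ slabs, $W'$ lies in $p+2$ consecutive slabs. Let $s\le4\ell$ be the least power of four with $s\ge(p+2)h$. Since $s\le12ph$, (6) shows that $W'$ is an $s$-absorber. It lies in $[u,u+s]$ for some integer $u\in[0,3\ell]$.

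There are at most $D^3/2$ pairs $(u,s)$. By stationarity, for some $s$, a process of load $a_*$ on $[0,s]$ contains an $s$-absorber with probability at least $D^{-4}$.

Set $a=a_1-b_s$. Then $a\ge D^{-1/8}$ and $a_*-a\le3b_s$. On $[0,s]$, the likelihood ratio of load $a_*$ to load $a$ has second moment
$$\exp\big(Ds(a_*-a)^2/a\big)\le\exp(9D^{-1/8})\le2.$$
By the Cauchy–Schwarz inequality, an absorber exists at load $a$ with probability at least $D^{-8}/2\ge D^{-9}$. This proves (ii). Since $a+b_s=a_1$, Step 4 proves (i). □
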